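# A one-pass proof of the error bound for stagewise density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Klemelä (2007) bounded the mean integrated squared error of a density estimator which is built from a dictionary, one term at a time, by minimizing the $L_2$ empirical risk. His proof first shows that the estimator nearly minimizes the empirical risk over the convex hull of the dictionary, and then derives an oracle inequality for near minimizers. We give a short, self-contained proof which needs neither statement. The sampling error of the terms already chosen cancels from the rule which selects the next term. The integrated squared error itself therefore satisfies a recursion, and summing this recursion proves the theorem. The proof does not use independence, and it halves the constant of the variance term. Two examples show that the resulting constants cannot be lowered.

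**Keywords** Density estimation · Greedy algorithms · Inexact optimization · Oracle inequality

## 1 Introduction

Let $X^1,\dots,X^n$ be observations with a common unknown density $f:\mathbf R^d\to\mathbf R$. The stagewise minimization estimator of $f$ is a mixture of $M$ functions from a dictionary. The weights are fixed in advance, and each function is selected to make the empirical risk of the current mixture small.

The main theorem of Klemelä (2007, Theorem 1) bounds the mean integrated squared error of this estimator by a bias term, a variance term and an approximation term. The bias is measured from the convex hull of the dictionary. The variance term involves only the dictionary itself, and it does not grow with $M$.

The original proof passes through the minimum of the empirical risk over the convex hull. One lemma shows by induction that the estimator comes close to this minimum. A second lemma converts empirical risk into $L_2$ error and reduces the empirical process from the hull to the dictionary. Bounds of the same kind appear in Klemelä (2009, Section 19), and for other divergences in Naito and Eguchi (2013) and Nishida and Naito (2021). The recent regression analysis of Matsuno and Naito (2026, Lemmas 4.1 and 4.2) keeps the division into two lemmas.

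We show that this passage can be omitted. The candidates at a given stage differ only in their last term, so their comparison is disturbed only by the sampling error of that term. This error is multiplied by the mixing coefficient, exactly like the tolerance which the algorithm already allows. We may thus count it as part of the tolerance and work with the $L_2$ error from the start. The deterministic ingredients of the argument are classical, and we credit them in Section 2.2.

Section 2 recalls the estimator and Section 3 states the bound. Section 4 contains two examples concerning the constants. The proof is in Section 5, and it can be read directly after Section 2.1 and the statement of Theorem 1. Section 6 compares it with the earlier arguments.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and the norm of $L_2(\mathbf R^d)$. The set of finite convex combinations of members of $\mathcal D$ is $\mathrm{co}(\mathcal D)$, and $1_A$ is the indicator of $A$.

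## 2 Definition of the estimator and related methods

### 2.1 Definition of the estimator

*Empirical risk.* Let $f$ be a square integrable density. For a square integrable function $h$, the empirical risk and the centered empirical operator are

$$
\gamma_n(h)=\|h\|_2^2-\frac2n\sum_{i=1}^n h(X^i),
\qquad
\nu_n(h)=\frac1n\sum_{i=1}^n h(X^i)-\langle h,f\rangle. \tag{1}
$$

The operator $\nu_n$ is linear, and expanding the square gives

$$
\gamma_n(h)=\|h-f\|_2^2-2\nu_n(h)-\|f\|_2^2. \tag{2}
$$

*The estimator.* A dictionary $\mathcal D$ is a fixed nonempty set of square integrable functions $\mathbf R^d\to\mathbf R$. Put $B_2=\sup_{\phi\in\mathcal D}\|\phi\|_2$.

**Definition 1.** Let $M\ge1$, $\epsilon>0$, $\pi_k=2/(k+2)$ and $\tilde f_{-1}=0$. For $k=0,\dots,M-1$, set $\tilde f_k=(1-\pi_k)\tilde f_{k-1}+\pi_k\phi_k$, where $\phi_k\in\mathcal D$ is any function such that

$$
\gamma_n(\tilde f_k)\le\gamma_n\big((1-\pi_k)\tilde f_{k-1}+\pi_k\phi\big)+\pi_k\epsilon
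\qquad\text{for all }\phi\in\mathcal D. \tag{3}
$$

The stagewise minimization estimator is $\hat f_n=\tilde f_{M-1}$.

*Remark 1.* This is Definition 1 of Klemelä (2007), with the mixing coefficients of his Theorem 1. Since $\pi_0=1$, the case $k=0$ of (3) is his rule for the first term. As in that paper, the quantities whose expectations we take are understood to be measurable.

### 2.2 Related methods

*Greedy approximation.* The comparison of a greedy step with an average of possible steps is due to Jones (1992) and Barron (1993), and it goes back to an argument of Maurey (Pisier, 1981). Lee, Bartlett, and Williamson (1996) allow the target to lie outside the convex hull. We use this comparison in the form that an affine inequality which holds on $\mathcal D$ also holds on $\mathrm{co}(\mathcal D)$.

*Inexact optimization.* The weights $2/(k+2)$ are standard for the Frank–Wolfe method. Our way of summing the recursion appears in Freund and Grigas (2016), who also show that errors in the individual steps need not accumulate. Ye and Bartlett (2017) analyze rule (3) for smooth convex objectives. They also treat a version which draws a new batch of observations at each stage, with different weights and averaged iterates. These two papers are the closest to our argument.

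*Sampling error as optimization error.* The idea of viewing an empirical algorithm as a perturbation of its population version is also known. Bühlmann (2006) uses it for $L_2$ boosting, and Stankewitz, Mücke, and Rosasco (2021) develop it for gradient descent. Our contribution is to apply it to rule (3), where it reduces to an exact cancellation and requires no control of the path of the algorithm.

## 3 Error bounds

We first state a bound which is slightly stronger than the original one.

**Theorem 1.** *Let $f$ be a square integrable density and let $\hat f_n$ be as in Definition 1. For every sample and every $g\in\mathrm{co}(\mathcal D)$,*

$$
\|\hat f_n-f\|_2^2\le\|g-f\|_2^2+2\sup_{\phi\in\mathcal D}\nu_n(\phi-g)+\frac{4B_2^2}{M+1}+\epsilon. \tag{4}
$$

*If each $X^i$ has density $f$, then*

$$
E\|\hat f_n-f\|_2^2\le\inf_{g\in\mathrm{co}(\mathcal D)}\|g-f\|_2^2+2E\sup_{\phi\in\mathcal D}\nu_n(\phi)+\frac{4B_2^2}{M+1}+\epsilon. \tag{5}
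$$

The proof is in Section 5.

**Corollary 1** (Klemelä, 2007, Theorem 1). *Let $X^1,\dots,X^n$ be i.i.d. with a bounded density $f$ which lies in the $L_2$ closure of the convex hull of a class $\mathbb G$. Then*

$$
E\|\hat f_n-f\|_2^2\le\inf_{g\in\mathrm{co}(\mathcal D)}\|g-f\|_2^2+4E\sup_{\phi\in\mathcal D}|\nu_n(\phi)|+\frac{4B_2^2}{M+1}+\epsilon.
$$

*Proof:* A bounded density is square integrable, so (5) applies, and $2\nu_n(\phi)\le4|\nu_n(\phi)|$. □

## 4 Illustrations

The following examples show that neither the factor 2 nor the factor 4 in (5) can be lowered. They play no part in the proof of Theorem 1. Both have $d=1$, i.i.d. observations, and a finite dictionary which depends on a small parameter $t>0$. The dictionaries contain functions which are not densities, as Definition 1 permits. We denote the excess error by

$$
\Delta=\|\hat f_n-f\|_2^2-\inf_{g\in\mathrm{co}(\mathcal D)}\|g-f\|_2^2.
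$$

### 4.1 The variance term

Let $f=1_{[0,1]}$ and divide $[0,1]$ into $2n$ cells of equal length. Let $\mathcal D$ consist of $0$ and the functions $-t1_A$, where $A$ is a union of $n$ cells. At least $n$ cells contain no observation. Let $A^*$ be the union of the first $n$ of them.

We have $\gamma_n\ge0$ on $\mathrm{co}(\mathcal D)$ and $\gamma_n(-t1_{A^*})=t^2/2$. For $\epsilon=Mt^2$, rule (3) therefore allows $\phi_k=-t1_{A^*}$ at every stage. Comparison with $g=0$ gives $\Delta\ge t$, while almost surely

$$
\sup_{\phi\in\mathcal D}\nu_n(\phi)=\sup_{\phi\in\mathcal D}|\nu_n(\phi)|=t/2.
$$

The last two terms of (5) are $O(t^2)$. Letting $t\to0$ shows that the factor 2 is optimal for every $n$ and $M$.

### 4.2 The approximation term

In Appendix A we construct, for every $M$ and $t$, a bounded density and a dictionary with $B_2^2\le t^2+t^4$. Almost surely $\nu_n$ vanishes on this dictionary, and rule (3) with $\epsilon=2t^4$ allows an estimate for which

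$$
\Delta\ge\frac{4t^2}{M+1}\cdot\frac1M\sum_{k=0}^{M-1}(1-\pi_k). \tag{6}
$$

Letting first $t\to0$ and then $M\to\infty$ shows that the factor 4 cannot be replaced by a smaller absolute constant.

## 5 Proofs

*Proof of Theorem 1:* Fix the sample and $g\in\mathrm{co}(\mathcal D)$, and put

$$
C=\|g-f\|_2^2+2\sup_{\phi\in\mathcal D}\nu_n(\phi-g)+\epsilon.
$$

We may assume that $C$ and $B_2$ are finite, since otherwise (4) is trivial.

At stage $k$ write $u=(1-\pi_k)\tilde f_{k-1}-f$, and insert (2) on both sides of (3). The terms containing $\nu_n(\tilde f_{k-1})$ cancel. Expanding $\|u+\pi_k\phi\|_2^2$ and using $\|\phi\|_2\le B_2$, we get for all $\phi\in\mathcal D$

$$
\|\tilde f_k-f\|_2^2\le\|u\|_2^2+2\pi_k\langle u,\phi\rangle+\pi_k^2B_2^2+2\pi_k\nu_n(\phi_k-\phi)+\pi_k\epsilon. \tag{7}
$$

The right side is affine in $\phi$, so (7) also holds for $\phi=g$. By the convexity of the squared norm,

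$$
\|u\|_2^2+2\pi_k\langle u,g\rangle\le\|u+\pi_kg\|_2^2\le(1-\pi_k)\|\tilde f_{k-1}-f\|_2^2+\pi_k\|g-f\|_2^2.
$$

Hence

$$
\|\tilde f_k-f\|_2^2\le(1-\pi_k)\|\tilde f_{k-1}-f\|_2^2+\pi_kC+\pi_k^2B_2^2. \tag{8}
$$

Subtract $C$ and multiply by $(k+1)(k+2)$. Since $\pi_k=2/(k+2)$, the numbers $a_k=(k+1)(k+2)\big(\|\tilde f_k-f\|_2^2-C\big)$ satisfy

$$
a_k\le a_{k-1}+4B_2^2,\qquad a_{-1}=0.
$$

Thus $a_{M-1}\le4MB_2^2$, and division by $M(M+1)$ gives (4). To obtain (5), take expectations, use $E\nu_n(g)=0$, and take the infimum over $g$. □

*Remark 2 (Different samples at different stages).* Suppose that stage $k$ applies (3) to its own sample from $f$, with centered operator $\nu^{(k)}$. Then (8) holds with $\nu^{(k)}$ in the definition of $C$. Multiplying by $(k+1)(k+2)$ and summing gives (5) with the variance term

$$
2\sum_{k=0}^{M-1}\frac{2(k+1)}{M(M+1)}\,E\sup_{\phi\in\mathcal D}\nu^{(k)}(\phi).
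$$

The samples may overlap or be dependent in any way. Here the stages share no empirical risk, so the first lemma of the original proof is not available.

## 6 Discussion

The table lists the parts of the original proof and what becomes of them. The numbers in the left column refer to Klemelä (2007).

| Original proof | Present proof |
|---|---|
| Near minimizer (36) of the empirical risk over the hull, and a passage to the limit | Not needed |
| Averaged inequality (38), proved in a separate report, and choice of a good component (39) | The passage from (7) to (8), proved in full |
| Induction (40)–(43), with a separate first stage | One telescoping sum |
| Oracle inequality for near minimizers (Lemma 4), with a second passage to the limit | Not needed; identity (2) is inserted in the selection rule |
| Coefficient vectors and the $l_1$–$l_\infty$ bound (48) | Not needed |

The last row reflects the main simplification. We never have to bound $\nu_n$ at a data-dependent mixture. The only data-dependent function at which $\nu_n$ is evaluated in (7) is $\phi_k$, which belongs to the dictionary. This shows directly why the variance term depends neither on the convex hull nor on $M$.

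One could also try to shorten the original proof by quoting a later Frank–Wolfe bound, such as those of Freund and Grigas (2016) or Ye and Bartlett (2017), for the empirical risk. The oracle inequality would then still be required. Moreover, those bounds use a curvature constant, which here gives the one-step error $\pi_k^2\,\mathrm{diam}(\mathcal D)^2$. This can be four times the error $\pi_k^2B_2^2$ in (8), so the constant of the theorem would be lost.

The cancellation in (7) relies on the random part of (2) being linear in $h$. We make no claim for criteria without this property, such as the log-likelihood of a mixture.

## Appendix A: Proof of (6)

*Construction.* For $k\ge-1$ put $T_k=(k+1)(k+2)/2$, and let $u_k$ be the indicator of the open interval between $0$ and $(-1)^kT_k$. Thus $u_{-1}=0$, and for $k\ge0$ we have $T_{k-1}/T_k=1-\pi_k$ and $\langle u_{k-1},u_k\rangle=0$. Let $f$ and $w$ be the indicators of two disjoint unit intervals to the right of $T_M$. The dictionary consists of $\pm tw$ and

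$$
\psi_j=\frac{t(u_j-u_{j-1})-t^2(1-\pi_j)f}{j+1},\qquad j=0,\dots,M-1.
$$

Since $T_j+T_{j-1}=(j+1)^2$, every member has the form $\phi=tv-t^2cf$, where $\|v\|_2=1$, $0\le c\le1$, and $v$ vanishes where $f=1$. Hence $B_2^2\le t^2+t^4$. Almost surely $f(X^i)=1$ for all $i$, and then $\nu_n=0$ on $\mathcal D$.

*Choice of the terms.* We claim that (3) allows $\phi_k=\psi_k$ for all $k$. These choices give

$$
\tilde f_k=\frac{t\,u_k}{T_k}-t^2b_kf,\qquad b_k=\frac1{T_k}\sum_{j=0}^k(1-\pi_j)\in[0,1].
$$

Put $b_{-1}=0$, and suppose that these choices have been made before stage $k$. For $\phi=tv-t^2cf\in\mathcal D$, let

$$
s=(1-\pi_k)b_{k-1}+\pi_kc\in[0,1],\qquad \beta(\phi)=\frac{\langle u_{k-1},v\rangle}{T_k}+c.
$$

Then

$$
\begin{aligned}
\gamma_n\big((1-\pi_k)\tilde f_{k-1}+\pi_k\phi\big)
&=t^2\Big\|\frac{u_{k-1}}{T_k}+\pi_kv\Big\|_2^2+2t^2s+t^4s^2\\
&=K+2\pi_kt^2\beta(\phi)+t^4s^2,
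\end{aligned}
$$

where $K$ does not depend on $\phi$. The last term varies over $\mathcal D$ by at most $2\pi_kt^4=\pi_k\epsilon$. It is therefore enough to check that $\psi_k$ minimizes $\beta$.

We have $\beta(\pm tw)=\beta(\psi_k)=0$, and for every $j$,

$$
(j+1)\beta(\psi_j)=\frac{\langle u_{k-1},u_j-u_{j-1}\rangle}{T_k}+\frac{T_{j-1}}{T_j}
\ge\frac{T_{j-1}}{T_j}-\frac{\min(T_{j-1},T_{k-1})}{T_k}\ge0.
$$

The last inequality follows from $T_j\le T_k$ when $j\le k$, and from $1-\pi_j\ge1-\pi_k$ when $j\ge k$. This proves the claim.

*The error.* Since $0\in\mathrm{co}(\mathcal D)$ and $\|f\|_2=1$,

$$
\Delta\ge(1+t^2b_{M-1})^2-1\ge2t^2b_{M-1},
$$

which is (6). □

## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 930–945.

Bühlmann, P. (2006). Boosting for high-dimensional linear models. *Ann. Statist.*, 34, 559–583.

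Freund, R. M., & Grigas, P. (2016). New analysis and results for the Frank–Wolfe method. *Math. Program.*, 155, 199–230.

Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 20, 608–613.

Klemelä, J. (2007). Density estimation with stagewise optimization of the empirical risk. *Mach. Learn.*, 67, 169–195.

Klemelä, J. (2009). *Smoothing of multivariate data: Density estimation and visualization*. Wiley.

Lee, W. S., Bartlett, P. L., & Williamson, R. C. (1996). Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. Inform. Theory*, 42, 2118–2132.

Matsuno, D., & Naito, K. (2026). Semiparametric regression with stagewise empirical risk minimization. arXiv:2611.20642.

Naito, K., & Eguchi, S. (2013). Density estimation with minimization of $U$-divergence. *Mach. Learn.*, 90, 29–57.

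Nishida, K., & Naito, K. (2021). Kernel density estimation by stagewise algorithm with a simple dictionary. arXiv:2107.13430.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'analyse fonctionnelle 1980–1981*. École Polytechnique, Palaiseau.

Stankewitz, B., Mücke, N., & Rosasco, L. (2021). From inexact optimization to learning via gradient concentration. arXiv:2106.05397.

Ye, N., & Bartlett, P. (2017). Approximate and stochastic greedy optimization. arXiv:1705.09396.
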